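# Exact Detection Limits for LLM Judges: From Matching Rates to Optimality at Every Response Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated calls can reveal whether an LLM judge depends on the wording of its prompt. With $N$ items, $K$ prompts, two candidate orders, and $R$ calls per cell, Feng et al. (2026) showed that the smallest detectable prompt dispersion has order $1/(R\sqrt{NK})$. We determine its exact leading term. At error levels $\alpha,\beta\le1/2$, the limit is $(z_\alpha+z_\beta)\sigma_0$ for an explicit $\sigma_0$, up to a remainder of order $\log(1/(\alpha\beta))/(NKR)$. The result holds for every design size and verdict alphabet, and the order of the remainder cannot be improved uniformly. We also remove the worst case from the statement. At every array of response laws, the standard deviation of the corrected estimator sets the detection limit, even for a test that is told the null array. With four or more repeats, one confidence procedure attains this limit at all arrays simultaneously. The lower bound rests on an identity: exponential tilting by the corrected estimator produces an exact mixture of fixed response laws.

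## 1 Introduction

Suppose two judges are audited with the same items, prompts, and call budget. The first answers every call by tossing a fair coin. The second almost always repeats its verdict. A weak prompt effect could hide in the noise of the first judge and stand out in the second. How large must the effect be before some test finds it, and can any test find it sooner than the standard one?

Theorem 1 of Feng et al. (2026) answers this question up to constants for the worst-case judge. It bounds the variance of a corrected estimator, derives a test with resolution of order $1/(R\sqrt{NK})$, and proves a lower bound of that order for even $K$ and $\alpha+\beta<3/4$. At their main design, the two bounds differ by a factor of more than thirty. The lower bound does not grow as the error levels shrink, and neither bound distinguishes the two judges above. We close these gaps under the same sampling model.

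**Relation to existing work.** Besides their main theorem, Feng et al. (2026) give an exact variance formula, its unbiased estimate for $R\ge4$, and an exponential bound with non-sharp constants. For one item, their estimator is a multiple of the numerator of the DELVE statistic of Cai, Ke, and Turner (2023). That paper proves asymptotic normality and an order-optimal detection boundary, under conditions that exclude nearly deterministic cells.

Rates up to constants are known for binomial homogeneity (Kania et al., 2025), local goodness of fit (Chhor and Carpentier, 2022), and uniformity and identity testing at prescribed error levels (Kim, 2026; Zhang, 2026). Exact asymptotic constants are known in Gaussian and regression models (Ingster and Suslina, 2003; Comminges and Dalalyan, 2013) and for uniformity testing (Gupta and Price, 2022; Kipnis, 2026). Our bounds have the exact constant at an arbitrary array of laws, with a finite-sample remainder.

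The proofs borrow several tools. We use the Hubbard–Stratonovich transformation (Hubbard, 1959) and the log-concavity of its auxiliary variable, which Bauerschmidt and Bodineau (2019) exploited for spin systems. We also adapt the spanning-tree bound for cumulants of Féray, Méliot, and Nikeghbali (2016).

**Contributions.**

*Exact resolution.* We identify the minimax constant for all $K\ge2$ and $R\ge2$, with an optimal remainder and the optimal dependence on both error levels (Theorem 1).

*Optimality at every array.* We prove a lower bound at each array of laws, including arrays with positive prompt dispersion. For $R\ge4$, one procedure matches it everywhere (Theorem 2).

*Certification.* No valid upper confidence bound improves on the leading term of this procedure at even one array (Corollary 1).

## 2 Finite-Call Measurement and Its Exact Resolution

A cell $a=(i,k,o)$ consists of an item $i\le N$, a prompt $k\le K$, and one of two orders $o$. Its law $p_a$ is a probability vector on a finite alphabet with at least two verdicts. An *array* $P=(p_a)$ lists all cell laws. We observe $R$ calls per cell, all mutually independent. Throughout, $N\ge1$, $K\ge2$, $R\ge2$, and $m=NKR$.

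Let $\bar p_{ik}$ average the two orders, and let $\bar p_i$ average the $\bar p_{ik}$ over prompts. Prompt dispersion and call variation are

$$\theta=\frac1{NK}\sum_{i,k}\|\bar p_{ik}-\bar p_i\|^2,\qquad U_{\rm call}=\frac1{2NK}\sum_a(1-\|p_a\|^2).$$

The corrected estimators $\hat\theta$ and $\hat U_{\rm call}$ of Feng et al. replace each inner product $\langle p_a,p_b\rangle$ by the agreement rate over pairs of distinct calls from cells $a$ and $b$. Both are unbiased. Write $\sigma(P)^2=\operatorname{Var}_P\hat\theta$.

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. For $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$, put

$$z=z_\alpha+z_\beta>0,\qquad \Lambda=1+z_\alpha^2+z_\beta^2\asymp\log\frac1{\alpha\beta}.$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. They do not depend on the design, alphabet, laws, or error levels.

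**The detection limit.** A test is a function $\phi\in[0,1]$ of the calls. For a tolerance $\tau\ge0$, let $\delta^*_\tau$ be the infimum of those $\delta>0$ for which some test has size at most $\alpha$ on $\{\theta\le\tau\}$ and power at least $1-\beta$ on $\{\theta\ge\tau+\delta\}$. Define

$$\sigma_\tau^2=\frac{K-1}{8NK^2R(R-1)}\Big(1-\frac{K+1}{2KR}\Big)+\frac{\tau}{NKR}.$$

**Theorem 1 (Exact finite-call resolution).** *Every array satisfies $\sigma(P)\le\sigma_{\theta(P)}$, with equality when all cells are the same fair coin. For $0\le\tau\le1/3$ and $\alpha+\beta<1$,*

$$(1-3\tau)\,z\sigma_\tau-\frac{C\Lambda}{m}\ \le\ \delta_\tau^*\ \le\ z\sigma_\tau+\frac{C\Lambda}{m},\tag{1}$$

*where the upper bound additionally assumes $\alpha,\beta\le1/2$ if $R\le3$. In particular, under the same conditions,*

$$\big|\delta_0^*-(z_\alpha+z_\beta)\sigma_0\big|\le\frac{C\Lambda}{NKR}.\tag{2}$$

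*If $\alpha,\beta\le1/4$, then also*

$$\delta_0^*\ge\min\Big\{\frac{\log(1/(\alpha\beta))}{32\,m},\ \frac16\Big\}.\tag{3}$$

For $\alpha,\beta\le1/4$, the relative error in (2) is $O(\sqrt{\Lambda/(NK)})$. The constant is therefore exact whenever $\Lambda=o(NK)$, whether items or prompts grow and however $R$ behaves. Equations (2) and (3) also give the order at all such error levels:

$$\delta_0^*\asymp\min\Big\{1,\ \frac1R\sqrt{\frac{\Lambda}{NK}}+\frac{\Lambda}{NKR}\Big\}.$$

Taking $NK\ll\Lambda\le R$ in (3) shows that the remainder in (2) cannot have a smaller order.

**A guarantee with numerical constants.** We do not evaluate $C$. The following bound has no unspecified constant.

**Proposition 1.** *For every array and $t>0$,*

$$\Pr\{\hat\theta>\theta+\sqrt{2t}\,\sigma_\theta+t/m\}\le e^{-t}.$$

Taking $t=\log(1/\alpha)$ gives a test of $\theta=0$, and Cantelli's inequality with $\sigma(P)\le\sigma_\theta$ bounds its type-II error. Table 1 compares the resulting guarantee with the earlier one.

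*Table 1. Prompt dispersion at $\alpha=\beta=.05$. The column $z\sigma_0$ is the leading term of (2) and omits its remainder.*

| $(N,K,R)$ | Earlier lower bound | $z\sigma_0$ | Sufficient by Proposition 1 | Earlier sufficient level |
|---|---|---|---|---|
| $(40,48,4)$ | .00067 | .00708 | .0171 | .0226 |
| $(152,6,16)$ | .00024 | .00223 | .00592 | .00732 |

## 3 The Corrected Estimator Is Optimal at Every Array

A minimax theorem leaves room for better procedures at judges less noisy than a fair coin. The next result identifies the limit for each judge separately.

**Theorem 2 (Resolution at a given array).** *Let $\alpha+\beta<1$.*

*(a) For every array $P$ and every test with $\mathbb E_P\phi\le\alpha$, there is an array $P'$ such that*

$$\theta(P')\ge\theta(P)+z\sigma(P)-\frac{C\Lambda}{m}\qquad\text{and}\qquad\mathbb E_{P'}\phi<1-\beta.$$

*If $R\ge4$, one can also require $|\sigma(P')-\sigma(P)|\le C\sqrt\Lambda/m$.*

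*(b) Let $R\ge4$, and let $\hat\sigma^2$ be the positive part of the unbiased variance estimate in Section C. For an absolute constant $C_0$, define*

$$\mathcal L_\alpha,\ \mathcal U_\alpha=\hat\theta\mp\Big\{z_\alpha\hat\sigma+\frac{C_0(1+z_\alpha^2)}{m}\Big\}.$$

*At every array, each of $\mathcal L_\alpha\le\theta$ and $\theta\le\mathcal U_\alpha$ has probability at least $1-\alpha$. Each of $\theta-\mathcal L_\alpha$ and $\mathcal U_\alpha-\theta$ exceeds $z\sigma(P)+C\Lambda/m$ with probability at most $\beta$.*

*(c) For every $R\ge2$ and $\alpha,\beta\le1/2$, part (b) holds with $\sigma(P)^2$ replaced by $2U_{\rm call}\sigma_0^2+\theta/m$ and $\hat\sigma^2$ by $(2\hat U_{\rm call}\sigma_0^2+\hat\theta/m)_+$.*

Consider the test that rejects when $\mathcal L_\alpha>\tau$. It is valid on the whole null $\{\theta\le\tau\}$, and by (b) it has power at least $1-\beta$ at every $P'$ with $\theta(P')>\tau+z\sigma(P')+C\Lambda/m$. By (a), even a test that knows the null array cannot move this boundary by more than the remainder. This holds at every tolerance $\tau$.

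**Repeatable judges are easier to audit.** The test from (c) detects

$$\theta\ge z\sqrt{2U_{\rm call}}\,\sigma_0+C\Lambda/m$$

without knowing $U_{\rm call}$; see (S9). For the value $U_{\rm call}=.00569$ that Feng et al. report for Qwen at temperature zero, the leading term is about nine times smaller than in the worst case.

**Certifying stability.** A small upper confidence bound certifies that a judge is insensitive to prompts. Inverting tests, in the manner of Pratt (1961), gives a pointwise limit on such bounds.

**Corollary 1.** *Let $\mathcal U$ satisfy $\Pr(\theta\le\mathcal U)\ge1-\alpha$ at every array. Then at every array $P$,*

$$\Pr{}_P\{\mathcal U\ge\theta(P)+z\sigma(P)-C\Lambda/m\}>\beta.$$

For $R\ge4$, the bound $\mathcal U_\alpha$ attains this limit up to the remainder, at all arrays at once.

**Why the limit is exact.** Up to an additive constant, $\hat\theta$ is a positive definite quadratic form in the cell counts. Tilting any array by $e^{\lambda m\hat\theta}$ therefore gives a mixture of other arrays. Against this mixture, thresholding $\hat\theta$ is exactly the Neyman–Pearson test. The main step is to replace the mixture by one fixed array while preserving both its mean dispersion and the power of a given test (Lemma S6).

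## 4 Conclusion

In the balanced crossed design, the detection limit for prompt dependence is $(z_\alpha+z_\beta)$ standard deviations of the corrected estimator, up to a remainder of order $\Lambda/(NKR)$. This holds in the worst case for $R\ge2$, and at each array separately for $R\ge4$.

**Limitations and future work.** The constants $C$ and $C_0$ are not evaluated, so only Proposition 1 gives ready numerical thresholds. When $m\sigma(P)$ is at most of order $\sqrt\Lambda$, the remainder dominates and Theorem 2(a) is uninformative. For $R=2,3$, we do not attain $\sigma(P)$ at every array. All results concern independent calls and the fixed balanced design.

# Supplementary Material

## A The Estimator as a Quadratic Form

We rescale by setting $T=m\hat\theta$, $\mu=m\theta$, $v=m^2\sigma(P)^2$, and $v_0=m^2\sigma_0^2$. Vectors are indexed by cell and verdict. Matrices indexed by cells act as the identity on verdicts. Define

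$$\Pi_{(i,k,o),(i',k',o')}=\tfrac12\mathbf 1\{i=i'\}\big(\mathbf 1\{k=k'\}-\tfrac1K\big),\qquad\rho=\frac{K-1}{2K},\qquad G=\Pi+\frac{\rho}{R-1}I.$$

The matrix $\Pi$ is an orthogonal projection with diagonal $\rho$. Each row has absolute sum $4\rho\le2$ and squared sum $\rho$. Also $0\prec G\preceq2I$.

Call $\nu$ has verdict $Z_\nu$ and cell $a(\nu)$. Let $X$ be the vector of cell counts divided by $\sqrt R$, and let $p$ stack the cell laws. Since $(\Pi p)_{iko}=\bar p_{ik}-\bar p_i$,

$$\mu=\frac R2\|\Pi p\|^2,\qquad T=\frac1R\sum_{\nu<\nu'}G_{a(\nu)a(\nu')}\mathbf 1\{Z_\nu=Z_{\nu'}\}=\frac12\langle X,GX\rangle-\frac{m\rho}{R-1}.\tag{S1}$$

Let $\Sigma$ be block diagonal with blocks $\Sigma_a=\operatorname{diag}(p_a)-p_ap_a^\top$. Let $\xi_\nu$ be the centered one-hot vector of call $\nu$, placed in the block of its cell. The linear part of $T-\mu$ is $\sum_\nu\langle\Pi p,\xi_\nu\rangle$. The remaining terms are degenerate, and all terms are uncorrelated. This recovers the variance formula of Feng et al.:

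$$v=v_1+v_2,\qquad v_1=R\langle\Pi p,\Sigma\Pi p\rangle,\qquad v_2=\frac12\sum_{a,b}\omega_{ab}\operatorname{tr}(\Sigma_a\Sigma_b).\tag{S2}$$

Here $\omega_{ab}=\Pi_{ab}^2$ for $a\ne b$, and $\omega_{aa}=\rho^2R/(R-1)$. Each row of $\omega$ sums to $\rho+\rho^2/(R-1)=4v_0/(NK)\le3/4$.

We use their two covariance bounds. First, $\Sigma_a\preceq I/2$, because a variance is at most a quarter of the squared range. Second, with $s_j$ the sum of the $j$th powers of the entries of $p_a$, we have $s_3\ge s_2^2$ and hence $\operatorname{tr}\Sigma_a^2=s_2-2s_3+s_2^2\le1/4$. It follows that

$$\operatorname{tr}(\Sigma_a\Sigma_b)\le\tfrac14\min\{1,\operatorname{tr}\Sigma_a+\operatorname{tr}\Sigma_b\}.$$

Summing in (S2) gives

$$v\le\mu+\min\{1,2U_{\rm call}\}\,v_0,\tag{S3}$$

with equality for identical fair coins. This proves the variance statement of Theorem 1.

**Local statistics.** A statistic is *$D$-local* if it can be written as $\sum_eF_e$, where $F_e$ depends only on a nonempty set $e$ of at most four calls, and

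$$\sum_{e\ni\nu}\|F_e\|_\infty\le D\quad\text{for every call }\nu.$$

By (S1), $T$ is 2-local. If all $F_e\ge0$, then

$$\operatorname{Var}F\le\sum_{e\cap e'\ne\emptyset}\mathbb E F_eF_{e'}\le4D\,\mathbb EF.\tag{S4}$$

## B Gaussian Quantiles of Local Statistics

Call a bounded random variable $F$ *$B$-regular* if its cumulants satisfy $|\kappa_j(F)|\le(j-2)!\,B^{j-2}\operatorname{Var}F$ for all $j\ge3$.

### B.1 Cumulants

**Lemma S1.** *A $D$-local statistic is $CD$-regular under every array.*

*Proof.* Let $F-\mathbb EF=\sum_ef_e$ be the Hoeffding decomposition. Each $f_e$ integrates to zero in every call of $e$, and $\operatorname{Var}F=\sum_e\|f_e\|_2^2$. The component of $F_{e'}$ on $e\subseteq e'$ has sup norm at most $2^{|e|}\|F_{e'}\|_\infty$. Thus $\sum_{e\ni\nu}\|f_e\|_\infty\le81D$.

Expand $\kappa_j(F)$ over tuples $(e_1,\dots,e_j)$. The joint cumulant of a tuple is

$$\sum_{\mathcal A}(-1)^{|\mathcal A|-1}(|\mathcal A|-1)!\,M_{\mathcal A},\qquad M_{\mathcal A}=\prod_{I\in\mathcal A}\mathbb E\prod_{l\in I}f_{e_l},$$

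where $\mathcal A$ runs over partitions of $\{1,\dots,j\}$. If a call lies in exactly one $e_l$, every $M_{\mathcal A}$ vanishes. We may therefore keep only tuples in which each set is covered by the others.

Let $H$ join $l$ and $l'$ when $e_l$ meets $e_{l'}$, and let $\operatorname{ST}(H)$ count its spanning trees. We recall the argument of Féray et al. (2016). By independence, $M_{\mathcal A}=M_{\mathcal B}$, where $\mathcal B$ splits the blocks of $\mathcal A$ into $H$-connected components. The partitions $\mathcal A$ leading to a given $\mathcal B$ correspond to partitions of the quotient graph $H/\mathcal B$ into independent sets. The total coefficient of $M_{\mathcal B}$ is therefore the linear coefficient of the chromatic polynomial of $H/\mathcal B$. By Whitney's broken-circuit theorem, its modulus is at most $\operatorname{ST}(H/\mathcal B)$.

A pair consisting of $\mathcal B$ and a spanning tree of $H/\mathcal B$ lifts injectively to a spanning tree of $H$ with its within-block edges marked. Hence the joint cumulant has modulus at most

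$$2^{j-1}\operatorname{ST}(H)\max_{\mathcal B}|M_{\mathcal B}|.$$

Now fix one of the $j^{j-2}$ trees on $\{1,\dots,j\}$ and two of its leaves $l,l'$. By Cauchy–Schwarz,

$$|M_{\mathcal B}|\le\tfrac12\big(\|f_{e_l}\|_2^2+\|f_{e_{l'}}\|_2^2\big)\prod_{n\ne l,l'}\|f_{e_n}\|_\infty.$$

Sum the term containing $\|f_{e_l}\|_2^2$ over retained tuples whose graph contains this tree. Given the other sets, $e_{l'}$ has at most $(4j)^4$ possible values, because they cover it. Delete the leaf $l'$ and root the remaining tree at $l$. Summing from the leaves inward, each non-root vertex contributes at most $4\cdot81D$, and the root contributes $\operatorname{Var}F$. The other term is symmetric. Therefore

$$|\kappa_j(F)|\le2^{j-1}j^{j-2}(4j)^4(324D)^{j-2}\operatorname{Var}F\le(j-2)!\,(CD)^{j-2}\operatorname{Var}F.\qquad\square$$

### B.2 Quantiles

We use the following form of the lemma of Rudzkis et al. (1978), stated as Theorem 2.1 in Döring et al. (2022). Suppose $W$ has mean zero and variance one, and $|\kappa_j(W)|\le(j-2)!/\Delta^{j-2}$ for $j\ge3$. Then for $0\le x\le c\Delta$,

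$$\Pr(W\ge x)=e^{L(x)}\bar\Phi(x)(1+\varepsilon),\qquad|L(x)|\le Cx^3/\Delta,\qquad|\varepsilon|\le C(1+x)/\Delta.$$

The normal hazard rate is at least a constant times $1+x$ on $[-1/2,\infty)$. Thus, for some absolute $c_1>0$, all $s\ge0$, and $0\le r\le(1+s)/2$,

$$\bar\Phi(s+r)\le e^{-c_1(1+s)r}\bar\Phi(s),\qquad\bar\Phi(s-r)\ge e^{c_1(1+s)r}\bar\Phi(s).\tag{S5}$$

**Lemma S2.** *If $F$ is $B$-regular with variance $V$, then*

$$\log\mathbb Ee^{s(F-\mathbb EF)}\le Vs^2\qquad(|s|\le1/B),\tag{S6}$$

*and for every real $t$,*

$$\Pr\{F-\mathbb EF>t\sqrt V+CB(1+t^2)\}\le\bar\Phi(t).\tag{S7}$$

*Proof.* Summing the cumulant series and using $\sum_{j\ge2}1/(j(j-1))=1$ gives (S6).

For (S7), assume $V>0$ and put $W=(F-\mathbb EF)/\sqrt V$, $\Delta=\sqrt V/B$, and $s=|t|$. Apply the quoted theorem to $\pm W$, taking complements for negative arguments. For $\Delta\ge C$ and $-1/2\le x\le c\Delta$, it gives

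$$|\log\Pr(\pm W\ge x)-\log\bar\Phi(x)|\le C_1(1+|x|)^3/\Delta.$$

Set $A=8C_1/c_1$, and take an absolute $\epsilon\le1/(2A)$ small enough for the ranges below.

Suppose $1+s\le\epsilon\Delta$. Then $r=A(1+s)^2/\Delta\le(1+s)/2$. At $x=s\pm r$, the error above is at most $8C_1(1+s)^3/\Delta=c_1(1+s)r$. By (S5),

$$\Pr(W\ge s+r)\le\bar\Phi(s),\qquad\Pr(-W\ge s-r)\ge\bar\Phi(s).$$

These prove (S7) for $t=s$ and $t=-s$, respectively.

Suppose instead that $\Delta<(1+s)/\epsilon$. Use the threshold $t\sqrt V+A'B(1+s)^2$. Markov's inequality and (S6) with exponent $1/B$ bound its tail probability by

$$\exp\{-(A'-\epsilon^{-1}-\epsilon^{-2})(1+s)^2\}.$$

For large $A'$, this is at most $e^{-2(1+s)^2}\le\bar\Phi(s)\le\bar\Phi(t)$. $\square$

## C Confidence Limits: Proofs

### C.1 Estimating the variance

**Lemma S3.** *In each case below, there is a $C$-local statistic $\hat w$ with $\mathbb E\hat w=w$ and $\operatorname{Var}\hat w\le Cw$ at every array:*

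1. *$R\ge4$ and $w=v$;*
2. *$R\ge2$ and $w=2U_{\rm call}v_0+\mu\ge v$.*

*Proof.* In the second case, take $\hat w=2v_0\hat U_{\rm call}+T$. Its first summand is $C$-local with nonnegative terms, since $v_0\le NK/4$. Now apply (S3) and (S4).

For the first case, put $r=\lfloor R/4\rfloor$, so that $R/r\le7$. Select four disjoint groups of $r$ calls in every cell. Write $Y^{(j)}_{at}$ for their one-hot vectors and $\hat p^{(j)}$ for the stacked group frequencies. Define

$$\hat\Sigma_a=\frac1{2r}\sum_{t\le r}(Y^{(1)}_{at}-Y^{(2)}_{at})(Y^{(1)}_{at}-Y^{(2)}_{at})^\top,$$

and define $\hat\Sigma'_a$ in the same way from groups 3 and 4. These estimates are unbiased for $\Sigma_a$, and $0\preceq\hat\Sigma\preceq I$. Therefore

$$\tilde v_1=R\langle\Pi\hat p^{(3)},\hat\Sigma\,\Pi\hat p^{(4)}\rangle,\qquad\tilde v_2=\frac12\sum_{a,b}\omega_{ab}\operatorname{tr}(\hat\Sigma_a\hat\Sigma'_b)$$

are unbiased for $v_1$ and $v_2$. Expand them into four-call terms. The row sums of $|\Pi|$ and $\omega$ show that $\tilde v_1$ is $(2R/r)$-local and $\tilde v_2$ is 1-local. The terms of $\tilde v_2$ are nonnegative, so (S4) gives $\operatorname{Var}\tilde v_2\le4v_2$.

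For $\tilde v_1$, condition on groups 1 and 2. Put $d=\Pi p$ and $\Omega=\Pi\Sigma\Pi/r\preceq I/(2r)$. The conditional variance is

$$R^2\big\{2\langle d,\hat\Sigma\Omega\hat\Sigma d\rangle+\operatorname{tr}(\hat\Sigma\Omega\hat\Sigma\Omega)\big\}\le\frac{R^2}{2r}\big\{2\langle d,\hat\Sigma d\rangle+\operatorname{tr}(\hat\Sigma\Omega)\big\}.$$

Since $\operatorname{tr}(\Sigma\Pi\Sigma\Pi)\le2v_2$, its expectation is at most $7v_1+49v_2$. The conditional mean $R\langle d,\hat\Sigma d\rangle$ is $C$-local with nonnegative terms, so its variance is at most $Cv_1$.

Finally, let $\hat v$ average $\tilde v_1+\tilde v_2$ over all permutations of calls within cells. Averaging preserves the mean and locality and cannot increase the variance. Take $\hat w=\hat v$. $\square$

The statistic $\hat v/m^2$ depends only on the cell counts. By completeness, it is the unbiased variance estimate of Feng et al.

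### C.2 Studentization

**Lemma S4.** *Let $\hat w$ be as in Lemma S3. Let $u,t$ be real, with $t\ge0$ in the second case, and put $L=1+u^2+t^2$. For either sign,*

$$\Pr\big\{\pm(T-\mu)+u(\sqrt{\hat w_+}-\sqrt w)>t\sqrt w+CL\big\}\le\bar\Phi(t).\tag{S8}$$

*Proof.* Both $T$ and $\hat w$ are $C$-regular by Lemma S1.

Suppose first that $w\le L$. Apply (S7) at $s=|t|+2$ to $\pm T$ with the chosen sign, and to both signs of $\hat w$. Outside an event of probability at most $3\bar\Phi(s)\le\bar\Phi(t)$,

$$\pm(T-\mu)\le CL,\qquad|\hat w-w|\le CL.$$

Since $|\sqrt{\hat w_+}-\sqrt w|\le|\hat w-w|^{1/2}$ and $|t|\sqrt w\le L$, the claim follows.

Now suppose $w>L$, and put $s^2=6\sqrt{wL}$. By (S7), $|\hat w-w|\le Cs\sqrt w$ outside an event of probability at most $2\bar\Phi(s)\le e^{-3\sqrt{wL}}$. For all real $x$,

$$\Big|\sqrt{x_+}-\sqrt w-\frac{x-w}{2\sqrt w}\Big|\le\frac{(x-w)^2}{w^{3/2}}.$$

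Outside that event, the left side of the inequality in (S8) is therefore within $CL$ of $F-\mathbb EF$, where

$$F=\pm T+\frac{u\hat w}{2\sqrt w}.$$

This statistic is $C$-local because $|u|\le\sqrt w$. Its standard deviation is within $C|u|$ of $\sqrt v$. Apply (S7) at $t'=t+w^{-1/2}$. Since either $t\ge0$ or $w=v$,

$$\Pr\{F-\mathbb EF>t\sqrt w+CL\}\le\bar\Phi(t').$$

The exceptional event is absorbed because

$$\bar\Phi(t)-\bar\Phi(t')\ge(2\pi w)^{-1/2}e^{-L}\ge e^{-3\sqrt{wL}}.\qquad\square$$

**Proof of Theorem 2(b) and (c).** Take $\hat\sigma=\sqrt{\hat w_+}/m$. The choice $(u,t)=(-z_\alpha,z_\alpha)$ in (S8) gives both coverage statements. The choice $(u,t)=(z_\alpha,z_\beta)$ gives both precision statements. $\square$

To convert these bounds into separations, we use the following inequality. For $w,y\ge0$ and $x=z\sqrt w+y$,

$$x-z\sqrt{w+x}\ge y/2-z^2.\tag{S9}$$

It follows from $\sqrt{w+x}\le\sqrt w+z/2+\sqrt y$ and $z\sqrt y\le(y+z^2)/2$.

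## D The Lower Bound: Proofs

Fix an array $P$. For a vector $x$, let $P^x$ have cell laws $p^x_a(j)\propto p_a(j)e^{x_a(j)/\sqrt R}$, and write $\mathbb E_x$ for expectation under it. Its likelihood ratio relative to $P$ is $e^{\langle x,X\rangle-\psi(x)}$, where $\psi(x)=\log\mathbb E_Pe^{\langle x,X\rangle}$. Note that $\nabla^2\psi=\Sigma(P^x)\preceq I/2$.

### D.1 The tilted law is a mixture of arrays

For $0<\lambda<1$, define probability measures $Q$ and $\pi$ by

$$\frac{dQ}{dP}\propto e^{\lambda T},\qquad\pi(dx)\propto\exp\Big\{\psi(x)-\frac{\langle x,G^{-1}x\rangle}{2\lambda}\Big\}dx.$$

**Lemma S5.** *We have $Q=\int P^x\,\pi(dx)$. With $\gamma=2\lambda/(1-\lambda)$, smooth functions $f$ and $\ell$-Lipschitz functions $h$ satisfy*

$$\operatorname{Var}_\pi f\le\gamma\,\mathbb E_\pi\|\nabla f\|^2,\qquad\mathbb E_\pi e^{s(h-\mathbb E_\pi h)}\le e^{\gamma\ell^2s^2/2}\quad(s\in\mathbb R).\tag{S10}$$

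*Proof.* The factor $e^{\psi(x)}$ cancels in the density of the mixture. The remaining Gaussian integral is proportional to $e^{\lambda\langle X,GX\rangle/2}$, and hence to $e^{\lambda T}$ by (S1).

The negative log-density of $\pi$ has Hessian at least $(1/(2\lambda)-1/2)I=I/\gamma$. Equation (S10) states the Poincaré and Herbst inequalities for such a measure (Bakry et al., 2014). $\square$

### D.2 From the mixture to one array

The prompt dispersion of $P^x$ fluctuates under $\pi$. The next lemma selects one $x$ that reproduces the relevant averages to order $\lambda$. Its first step adapts the Hölder argument behind level-$k$ inequalities (O'Donnell, 2014). Its last step iterates the Poincaré inequality, in the spirit of Chatterjee (2009).

**Lemma S6.** *Let $0<\lambda\le c$, let $F_1,F_2$ be $C$-local, and let $\phi$ be a test with $0<\mathbb E_P\phi<1$. Put $\zeta=\Phi^{-1}(\mathbb E_Q\phi)$. There is an $x'$ such that*

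$$|\mathbb E_{x'}F_l-\mathbb E_QF_l|\le C\lambda(1+\operatorname{sd}_QF_l)\qquad(l=1,2),$$

$$|\Phi^{-1}(\mathbb E_{x'}\phi)-\zeta|\le C\lambda(1+|\zeta|).$$

*Proof.* **Step 1: moments.** Put $\bar X=X-\mathbb E_xX=R^{-1/2}\sum_\nu\xi_\nu$, with centering under $P^x$. For any statistic $F$,

$$\nabla\mathbb E_xF=\mathbb E_x[F\bar X],\qquad\nabla^2\mathbb E_xF=\operatorname{Cov}_x(F,\bar X\bar X^\top).\tag{S11}$$

Let $u$ be a unit vector and $M$ a symmetric matrix with Frobenius norm $\|M\|_F=1$. Under every $P^x$ and for $q\ge2$,

$$\|\langle u,\bar X\rangle\|_q\le C\sqrt q,\qquad\|\langle\bar X,M\bar X\rangle-\mathbb E_x\langle\bar X,M\bar X\rangle\|_q\le Cq.\tag{S12}$$

To prove this, use $\|\sum_k\eta_k\|_q^2\le(q-1)\sum_k\|\eta_k\|_q^2$, valid for martingale differences (Rio, 2009). Since $\|\xi_\nu\|^2\le2$ and each cell has $R$ calls, the first squared norm is at most $2q$.

For the second, $|\langle\xi_\nu,M\xi_{\nu'}\rangle|\le2\|M_{a(\nu)a(\nu')}\|_F$. The off-diagonal part is a martingale in $\nu$. Conditional on $Z_\nu$, its $\nu$th increment is a sum of independent centered terms. Two applications of the martingale inequality bound its squared norm by $Cq^2$. One application bounds the squared norm of the centered diagonal part by $Cq/R$.

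**Step 2: the two statistics.** Let $f_l(x)=\mathbb E_xF_l$. By (S11) and (S12), $\|\nabla^2f_l(x)\|_F\le C\operatorname{sd}_xF_l$. The law of total variance gives

$$\mathbb E_\pi\|\nabla^2f_l\|_F^2\le C\operatorname{Var}_QF_l.$$

We also have $\|\nabla^2f_l\|_{\rm op}\le C$ everywhere. Indeed, for a summand $F_e$, let $J_e=R^{-1/2}\sum_{\nu\in e}\langle u,\xi_\nu\rangle$. By independence,

$$|\operatorname{Cov}_x(F_e,\langle u,\bar X\rangle^2)|=|\operatorname{Cov}_x(F_e,J_e^2)|\le\frac{\|F_e\|_\infty}{R}\sum_{\nu\in e}\|u_{a(\nu)}\|^2.$$

Summing over $e$ and using locality proves the claim.

**Step 3: the test.** Choose $\chi\in\{\phi,1-\phi\}$ with $\mathbb E_Q\chi=\bar\Phi(|\zeta|)$. Define

$$g(x)=\mathbb E_x\chi>0,\qquad y=2-\log g\ge2,\qquad y_*=2-\log\bar\Phi(|\zeta|).$$

For any random variable $W$, Hölder's inequality with exponent $y$ gives

$$|\mathbb E_x[\chi W]|\le g^{1-1/y}\|W\|_y\le e\,g\,\|W\|_y.$$

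By (S11) and (S12), $\|\nabla g\|\le Cg\sqrt y$ and $\|\nabla^2g\|_F\le Cgy$. Consequently $h=\sqrt y$ is $C$-Lipschitz and $\|\nabla^2y\|_F\le Cy$.

Write $\bar h=\mathbb E_\pi h$. By (S10),

$$e^{-y_*}=\mathbb E_\pi e^{-h^2}\le e^{-\bar h^2}\,\mathbb E_\pi e^{-2\bar h(h-\bar h)}\le e^{-(1-C\lambda)\bar h^2}.$$

Combine this with Jensen's inequality and $\|h-\bar h\|_{L^4(\pi)}\le C\sqrt\lambda$, which also follows from (S10). We obtain

$$y_*\le\mathbb E_\pi y\le(1+C\lambda)y_*,\qquad\|y\|_{L^2(\pi)}\le Cy_*.\tag{S13}$$

**Step 4: removing the linear fluctuations.** Set $f_0=y$, $H_0=y_*$, and $H_l=1+\operatorname{sd}_QF_l$ for $l=1,2$. Steps 2 and 3 give $\mathbb E_\pi\|\nabla^2f_l\|_F^2\le CH_l^2$ for all three functions. Put $\bar x=\mathbb E_\pi x$ and $n_l=\mathbb E_\pi\nabla f_l$, and define

$$r_l(x)=f_l(x)-\mathbb E_\pi f_l-\langle n_l,x-\bar x\rangle.$$

Both $r_l$ and $\nabla r_l$ have mean zero. Apply the Poincaré inequality first to each coordinate of $\nabla r_l$ and then to $r_l$:

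$$\mathbb E_\pi\|\nabla r_l\|^2\le C\lambda H_l^2,\qquad\mathbb E_\pi r_l^2\le C\lambda^2H_l^2.$$

Let $x^\parallel$ be the orthogonal projection of $x-\bar x$ onto the span of $n_0,n_1,n_2$. This span has dimension at most three, so $\mathbb E_\pi\|x^\parallel\|^2\le3\gamma$. By Markov's inequality, some $x$ satisfies all of

$$|r_l(x)|\le C\lambda H_l,\qquad\|\nabla r_l(x)\|\le C\sqrt\lambda H_l,\qquad\|x^\parallel\|\le C\sqrt\lambda,\qquad y(x)\le Cy_*.$$

Set $x'=x-x^\parallel$. Since $\sqrt y$ is Lipschitz, $y\le Cy_*$ on the segment from $x$ to $x'$. On that segment, $\|\nabla^2f_l\|_{\rm op}\le CH_l$ for all three functions. Moreover, $\langle n_l,x'-\bar x\rangle=0$. Taylor's theorem now gives

$$|f_l(x')-\mathbb E_\pi f_l|=|r_l(x')|\le C\lambda H_l.$$

For $l=1,2$, this is the first assertion. For $l=0$, (S13) gives

$$|\log g(x')-\log\bar\Phi(|\zeta|)|\le C\lambda y_*\le C\lambda(1+|\zeta|)^2.$$

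By (S5), $g(x')$ lies between $\bar\Phi(|\zeta|+r)$ and $\bar\Phi(|\zeta|-r)$ for some $r\le C\lambda(1+|\zeta|)$. This is the second assertion. $\square$

### D.3 Proof of Theorem 2(a)

Let $A$ be a large absolute constant, chosen last. The constants $C$ below do not depend on it. If $z\sqrt v\le A\Lambda$, take $P'=P$. Otherwise, enlarge $\phi$ so that $\mathbb E_P\phi=\alpha$, and set

$$\lambda=\frac{z\sqrt v-A\Lambda}{v}.$$

Since $z\le\sqrt{2\Lambda}$, we have $0<\lambda\le\lambda_0:=\sqrt{2\Lambda/v}\le2/A$.

**The tilted distribution.** Under $P$, the statistic $T$ is $B$-regular for an absolute $B$. Its cumulants under $Q$ are $\kappa_j^Q=\sum_{l\ge0}\kappa_{j+l}\lambda^l/l!$. For $j\ge2$,

$$|\kappa_j^Q|\le(j-2)!\,B^{j-2}v\,(1-B\lambda)^{-(j-1)},$$

and the same series gives $\kappa_1^Q=\mu+\lambda v+O(\lambda^2v)$ and $\kappa_2^Q=v(1+O(\lambda))$. Hence $T$ is $C$-regular under $Q$, and

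$$|\mathbb E_QT-\mu-\lambda v|\le C\Lambda,\qquad|\operatorname{sd}_QT-\sqrt v|\le C\sqrt\Lambda.\tag{S14}$$

**Power against the mixture.** Apply (S7) to $-T$ under $P$, with $t=-z_\alpha$. It shows that

$$\Pr{}_P(T\ge t_0)\ge\alpha,\qquad t_0=\mu+z_\alpha\sqrt v-C\Lambda.$$

The ratio $dQ/dP$ increases with $T$, so the Neyman–Pearson lemma gives $\mathbb E_Q\phi\le Q(T\ge t_0)$.

Put $\zeta_0=z_\beta-A\Lambda/(2\sqrt v)$, and note that $|\zeta_0|\le2\sqrt\Lambda$. Apply (S7) under $Q$ with $t=-\zeta_0$, and use (S14):

$$Q\{T>\mu+z_\alpha\sqrt v-A\Lambda/2+C\Lambda\}\le\Phi(\zeta_0).$$

For large $A$, this threshold is below $t_0$. Therefore $\zeta=\Phi^{-1}(\mathbb E_Q\phi)\le\zeta_0$.

**The fixed alternative.** Apply Lemma S6 with $F_1=T$. Take $F_2=\hat v$ if $R\ge4$, and $F_2=0$ otherwise. Let $P'=P^{x'}$. The map $s\mapsto s+C\lambda(1+|s|)$ is increasing for large $A$, so

$$\Phi^{-1}(\mathbb E_{P'}\phi)\le\zeta_0+C\lambda(1+|\zeta_0|)\le z_\beta-\frac{(A/2-C)\Lambda}{\sqrt v}<z_\beta.$$

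Thus $\mathbb E_{P'}\phi<1-\beta$. Because $T$ is unbiased under $P'$,

$$\mu(P')\ge\mathbb E_QT-C\lambda(1+\operatorname{sd}_QT)\ge\mu+z\sqrt v-(A+C)\Lambda.$$

It remains to compare variances when $R\ge4$. Jensen's inequality gives $\mathbb E_Pe^{\lambda(T-\mu)}\ge1$. By Cauchy–Schwarz, (S6), and Lemma S3,

$$\mathbb E_Qe^{\pm\lambda_0(\hat v-v)}\le\mathbb E_Pe^{\lambda(T-\mu)\pm\lambda_0(\hat v-v)}\le e^{C\Lambda}.$$

Hence $\|\hat v-v\|_{L^2(Q)}\le C\Lambda/\lambda_0\le C\sqrt{\Lambda v}$. Lemma S6 and the unbiasedness of $\hat v$ give $|v(P')-v|\le C\sqrt{\Lambda v}$. Therefore $|\sqrt{v(P')}-\sqrt v|\le C\sqrt\Lambda$. $\square$

**Proof of Corollary 1.** Let $t=\theta(P)+z\sigma(P)-C\Lambda/m$, with $C$ from Theorem 2(a). Suppose $\Pr_P(\mathcal U\ge t)\le\beta$. Apply that theorem to the test that rejects when $\mathcal U\ge t$, with $\alpha$ and $\beta$ exchanged. It gives an array $P'$ with $\theta(P')\ge t$ and $\Pr_{P'}(\mathcal U\ge t)<1-\alpha$. This contradicts coverage at $P'$. $\square$

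## E Worst-Case and Explicit Bounds: Proofs

### E.1 Proof of Theorem 1

**Upper bound.** Put $w_0=v_0+m\tau=m^2\sigma_\tau^2$. By (S3), null arrays have $v\le w_0$. An alternative with $\mu=m\tau+x$ has $v\le w_0+x$.

If $R\ge4$, reject when $\mathcal L_\alpha>\tau$. By Theorem 2(b), this test has size at most $\alpha$. It has power at least $1-\beta$ whenever

$$x-z\sqrt{w_0+x}>C\Lambda.$$

If $\alpha,\beta\le1/2$, for any $R\ge2$, one can instead reject when $T>m\tau+z_\alpha\sqrt{w_0}+C(1+z_\alpha^2)$. Applying (S7) to $T$ and $-T$ gives the same size and the same sufficient condition for power. By (S9), that condition holds once $x\ge z\sqrt{w_0}+C'\Lambda$ for an absolute $C'$.

**Lower bound.** Use two verdicts, and give prompt $k$ the law $\big((1+\epsilon_k)/2,(1-\epsilon_k)/2\big)$ for every item and order. Let $\lfloor K/2\rfloor$ of the $\epsilon_k$ equal $\epsilon$, as many equal $-\epsilon$, and any remaining one equal zero. Then

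$$\theta=\frac{\lfloor K/2\rfloor}{K}\epsilon^2\ge\frac{\epsilon^2}{3},$$

so $\theta=\tau$ is attained with $\epsilon^2\le3\tau\le1$.

Each covariance block is $1-\epsilon_k^2$ times that of a fair coin. By (S2), $v_1\ge(1-3\tau)m\tau$ and $v_2\ge(1-3\tau)^2v_0$. Hence $\sigma(P)\ge(1-3\tau)\sigma_\tau$. Theorem 2(a) at this array proves the lower bound in (1).

**Proof of (3).** Compare identical fair coins with the array above, chosen to have $\theta=\delta\le1/6$. Then $\epsilon_k^2\le1/2$, and the Kullback–Leibler divergence of one call is at most $\epsilon_k^2$ in either direction. Each total divergence is therefore at most $4m\delta$.

Suppose a test has errors at most $\alpha,\beta\le1/4$. By data processing, the divergence of the alternative from the null is at least

$$(1-\beta)\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha).$$

Likewise, the reverse divergence is at least $\frac14\log(1/\beta)$. Adding the two gives $8m\delta\ge\frac14\log(1/(\alpha\beta))$. $\square$

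### E.2 Proof of Proposition 1

Let $k(\lambda)=\log\mathbb E_Pe^{\lambda T}$ for $0\le\lambda<1$. By Lemma S5, for $\lambda>0$,

$$k'=\mathbb E_\pi\mu(P^x),\qquad k''=\mathbb E_\pi v(P^x)+\operatorname{Var}_\pi\mu(P^x).$$

Differentiating (S1) gives $\nabla_x\mu(P^x)=\sqrt R\,\Sigma(P^x)\Pi p^x$, whose squared norm is at most $\mu(P^x)/2$. Equations (S3) and (S10) therefore yield

$$k''\le v_0+k'+\frac\gamma2k'=v_0+\frac{k'}{1-\lambda}.$$

Thus $((1-\lambda)k')'\le v_0$. Since $k'(0)=\mu$, integration gives $k'-\mu\le(v_0+\mu)\lambda/(1-\lambda)$, and then

$$k(\lambda)-\lambda\mu\le\frac{(v_0+\mu)\lambda^2}{2(1-\lambda)}.$$

The Chernoff bound for this sub-gamma moment generating function (Boucheron et al., 2013, Section 2.4) is

$$\Pr\{T-\mu>\sqrt{2(v_0+\mu)t}+t\}\le e^{-t}.$$

Dividing by $m$ proves the proposition. $\square$
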